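\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb,tikz}
\renewcommand\labelenumi{(\roman{enumi})}
\newcommand{\eps}{\varepsilon}
\newcommand{\diff}{\,\mathrm{d}}

\begin{document}
\title{Unbounded Equilibrium Queues in Time-Varying Networks with Sufficient Capacity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Unbounded Equilibrium Queues in Time-Varying Networks}
\institute{}
\maketitle

\begin{abstract}
In a static network with one source and one sink, the queues of a Nash flow over time stay bounded whenever the constant
inflow rate is at most the minimum cut capacity. We show that this theorem does not carry over to the time-varying
networks of Pham and Sering, and we determine by how much it fails. Fix the number of nodes $n\ge3$, let the inflow rate
be $1$, and let all transit times be at most $1$. We construct a series-parallel network in which every cut has capacity
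at least $1$ at every moment and a simple routing rule keeps the queues bounded. Yet in every Nash flow over time, the
travel time for departure time $\phi$ grows like $C\phi^{1-1/(n-1)}$, with an explicit constant $C$ depending on $n$.
Under these assumptions, neither the exponent nor the constant can be increased. If all cuts always have capacity at
least $1+\eps$, the worst-case travel time is $(1+o(1))\,\eps^{-(n-2)}/(n-2)!$ as $\eps\to0$. If, in addition, no arc
capacity drops below $\mu$, it is $\Theta((\eps+\mu)^{-(n-2)})$ as $\eps+\mu\to0$. Unbounded growth therefore needs both
critical load and capacities that come arbitrarily close to zero.
\end{abstract}

\section{Introduction}\label{sec:intro}

When a road is closed for maintenance or a lane is reversed, the operator of the network usually provides a replacement.
A natural planning rule is that the roads available at any moment should be able to carry the whole demand. Drivers,
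however, choose their own routes. One would like to know whether the rule also prevents ever-growing congestion when
each driver knows the schedule of closures and takes a fastest route.

For a network that never changes, with a single origin and destination and constant demand, the answer is
yes~\cite{CCO}. This is one of the few general performance guarantees for dynamic equilibria. Pham and Sering~\cite{PS}
introduced networks whose capacities and speed limits depend on time, and they showed that the existence and the local
structure of equilibria survive this generalization. We show that the guarantee on congestion does not, even on three
nodes. The reason is that a newly opened route takes some time to fill. A planner can bridge this time with vehicles
left on the route when it was last open. In an equilibrium nobody accepts being left behind while later drivers pass.
The resulting losses are small, but they accumulate, and each further node allows them to accumulate faster.

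\subsection{Related Work}

Flows over time go back to Ford and Fulkerson~\cite{FF}, and the deterministic queuing model to Vickrey~\cite{Vickrey}.
Koch and Skutella~\cite{KS} described the equilibria of this model, called \emph{Nash flows over time}, by thin flows
with resetting. Cominetti, Correa and Larr\'e~\cite{CCL} proved that they exist. Pham and Sering~\cite{PS} extended both
results to time-varying networks, the second one for right-constant data. Maximum flows under time-dependent capacities
were studied, among others, by Bl\"asius et al.~\cite{BFW}.

The result closest to ours is due to Cominetti, Correa and Olver~\cite{CCO}. They proved that in a static network whose
minimum cut is at least the constant inflow rate, the queues are bounded and become constant after finite time. They also
conjectured boundedness for static networks with varying inflow, a question we do not address. Olver, Sering and Vargas
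Koch~\cite{OSV} extended the convergence result to larger constant inflow rates, where the queues eventually change
linearly. Graf, Ritter and Vargas Koch~\cite{GRV} obtained bounded queues in the presence of tolls when the inflow rate
is strictly below the minimum cut. All three papers assume constant capacities and use a potential derived from a static
linear program. We are not aware of corresponding upper or lower bounds for time-varying capacities.

Boundedness of queues is also the main topic of adversarial queuing theory~\cite{BKRSW}. There, first-in-first-out queues
can be unstable at arbitrarily low load, and capacities switching between two values have been used to show
this~\cite{KMS}. In those examples the adversary prescribes the routes of many commodities. For a single destination and
free routing, local balancing rules are stable in changing networks even at full load, as shown by Awerbuch et
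al.~\cite{ABBS} and Anshelevich et al.~\cite{AKK}.

Three ingredients of our proofs have precedents. Our graph has the shape that Macko et al.~\cite{MLS} used for Braess's
paradox. Our schedule follows the recursion of the binomial transform of Bentley and Saxe~\cite{BS}, which maintains $k$
static data structures under $N$ insertions at a rebuilding cost of order $N^{1+1/k}$. Our upper bounds use increasing
thresholds indexed by the number of nodes on one side of a cut, an idea that also appears in~\cite{AKK}.

\subsection{Overview and Contribution}

We consider networks with one source, one sink and $n=k+2\ge3$ nodes, in which the inflow rate is $1$, all transit times
are at most $1$, and every cut has capacity at least $1+\eps$ at every moment, for some $\eps\ge0$. Let $D(\phi)$ be the
equilibrium travel time for departure time $\phi$, and put
\begin{equation}\label{eq:C}
C_k:=\left(\frac{(1+1/k)^k}{k!}\right)^{1/(k+1)}.
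\end{equation}
In all asymptotic statements $n$ is fixed, and the implied constants and error terms depend only on $n$.

Section~\ref{sec:model} recalls the model. Section~\ref{sec:lower} contains the main construction. For $\eps=0$ it gives
a series-parallel network in which \emph{every} Nash flow over time satisfies
\[D(\phi)\ge(C_k-o(1))\,\phi^{k/(k+1)}\qquad(\phi\to\infty).\]
On three nodes this is about $\sqrt{2\phi}$. For $\eps\to0$, a periodic version forces a travel time of at least
$(1-o(1))\,\eps^{-k}/k!$ on all sufficiently late particles. In both versions the speed limits are constant, and another
feasible flow never has more than $(1+\eps)(2n-3)$ units in the network.

In Section~\ref{sec:upper} we prove that both bounds are optimal, including their leading constants, over all graphs,
capacities and speed limits that meet the assumptions above. We also show that $D\le2(1+1/\mu)^k$ if all capacities are
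at least $\mu\in(0,1)$, even for $\eps=0$. Here, too, the exponent is optimal. This extends the boundedness statement
of~\cite{CCO}, for positive transit times, to time-varying networks without near-closures. Section~\ref{sec:conclusion}
lists some open problems.

\section{Flow Dynamics and Nash Flows Over Time}\label{sec:model}

We use the model of~\cite{PS}. Let $G=(V,E)$ be a finite directed graph with source $s$ and sink $t$ in which every node
can be reached from $s$. We write $n=|V|$ and assume $k:=n-2\ge1$. Each arc $e$ has a capacity $\nu_e(\theta)>0$ and a
speed limit $\lambda_e(\theta)>0$ at time $\theta\ge0$. Both functions are locally integrable and have infinite integral
over $[0,\infty)$. The \emph{transit time} $\tau_e(\theta)>0$ is defined by
$\int_\theta^{\theta+\tau_e(\theta)}\lambda_e(\xi)\diff\xi=1$. From time $0$ on, flow enters at $s$ with rate $1$.

\subsubsection{Feasible flows.}
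A flow over time consists of inflow and outflow rates $f_e^+,f_e^-\ge0$, with integrals $F_e^+,F_e^-$ starting at time
$0$. Flow conservation requires
\begin{equation}\label{eq:conservation}
\sum_{e\in\delta^+(v)}F_e^+(\theta)-\sum_{e\in\delta^-(v)}F_e^-(\theta)=
\begin{cases}\theta&\text{if }v=s,\\0&\text{if }v\notin\{s,t\}.\end{cases}
\end{equation}
Flow entering $e$ at time $\theta$ reaches the queue at the head of $e$ at time $\bar\theta=\theta+\tau_e(\theta)$. The
queue then has size $z_e(\bar\theta)=F_e^+(\theta)-F_e^-(\bar\theta)\ge0$. The flow is \emph{feasible} if nothing leaves
$e$ before time $\tau_e(0)$ and, almost everywhere,
\[f_e^-(\bar\theta)=\begin{cases}\nu_e(\bar\theta)&\text{if }z_e(\bar\theta)>0,\\
\min\{f_e^+(\theta)\lambda_e(\bar\theta)/\lambda_e(\theta),\ \nu_e(\bar\theta)\}&\text{otherwise.}\end{cases}\]
In particular $f_e^-\le\nu_e$ almost everywhere, and $F_e^-\le F_e^+$. The \emph{exit time} $T_e(\theta)\ge\bar\theta$ is
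defined by $\int_{\bar\theta}^{T_e(\theta)}\nu_e(\xi)\diff\xi=z_e(\bar\theta)$.

\subsubsection{Equilibria.}
We identify a particle with its departure time $\phi\ge0$. Its \emph{earliest arrival times} are $\ell_s(\phi)=\phi$ and
$\ell_w(\phi)=\min_{e=uw}T_e(\ell_u(\phi))$ for $w\ne s$. An arc $e=uw$ is \emph{active} for $\phi$ if
$\ell_w(\phi)=T_e(\ell_u(\phi))$. A feasible flow is a \emph{Nash flow over time} if, for every arc $e=uw$, almost every
$\theta$ with $f_e^+(\theta)>0$ equals $\ell_u(\phi)$ for a particle $\phi$ for which $e$ is active. Such a flow exists if
all capacities and speed limits are right-constant, that is, constant on some interval $[\theta,\theta')$ with
$\theta'>\theta$ for each $\theta$~\cite[Theorem~4]{PS}. We use the following facts from Lemmas~2 and~3 and Section~3
of~\cite{PS}.

\begin{lemma}[Pham and Sering]\label{lem:PS}
Every Nash flow over time has these properties.
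\begin{enumerate}
\item For all $e$ and $\theta$, the queue $z_e$ is positive on $[\theta+\tau_e(\theta),T_e(\theta))$.
\item The functions $\ell_v$ are continuous and non-decreasing.
\item For all $e=uw$ and $\phi$ we have $x_e(\phi):=F_e^+(\ell_u(\phi))=F_e^-(\ell_w(\phi))$, and $x(\phi)$ is a static
$s$-$t$-flow of value $\phi$.
\end{enumerate}
\end{lemma}

\subsubsection{Sufficient capacity.}
For $U\subseteq V$ let $\delta^-(U)$ be the set of arcs entering $U$.

\begin{definition}
Let $\eps\ge0$ and $0\le\mu<1$. A network is \emph{$(\eps,\mu)$-admissible} if, at every time $\theta$, all arcs satisfy
$\tau_e(\theta)\le1$ and $\nu_e(\theta)\ge\mu$, and
\[\sum_{e\in\delta^-(U)}\nu_e(\theta)\ge K:=1+\eps\qquad\text{for all }U\subseteq V\setminus\{s\}\text{ with }t\in U.\]
\end{definition}

For $\mu=0$ the capacities are only required to be positive. Any other constant inflow rate and any other bound on the
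transit times reduce to this setting by a change of units. We measure congestion by the \emph{travel time} and the
\emph{backlog},
\[D(\phi):=\ell_t(\phi)-\phi\qquad\text{and}\qquad B(\theta):=\sum_{e\in E}\bigl(F_e^+(\theta)-F_e^-(\theta)\bigr).\]

\begin{lemma}\label{lem:backlog}
A Nash flow over time in an admissible network satisfies $D(0)\le k+1$ and $B(\ell_t(\phi))=D(\phi)$ for all $\phi$.
\end{lemma}
\begin{proof}
No flow enters an arc $e=uw$ before time $\ell_u(0)$. Hence $T_e(\ell_u(0))\le\ell_u(0)+1$, and following a simple
$s$-$t$-path gives $D(0)\le n-1$. By~\eqref{eq:conservation}, $B(\theta)$ is $\theta$ minus the net amount that has
arrived at $t$ by time $\theta$. For $\theta=\ell_t(\phi)$ this amount is $\phi$ by Lemma~\ref{lem:PS}(iii). \qed
\end{proof}

\section{Constructing Large Queues}\label{sec:lower}

\subsubsection{The fan.}
The nodes are $s=v_k,v_{k-1},\dots,v_0$ and $t$. The arcs are $a_j=v_jv_{j-1}$ for $1\le j\le k$ and $b_j=v_jt$ for
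$0\le j\le k$; see Figure~\ref{fig:fan}. This graph is series-parallel. All speed limits, and hence all transit times,
equal $1$. Let $P_j$ be the $s$-$t$-path that ends with $b_j$.

\begin{figure}[t]
\centering
\begin{tikzpicture}[>=stealth,v/.style={circle,draw,inner sep=1pt,minimum size=6.5mm}]
\node[v] (v3) at (0,0) {$v_3$};
\node[v] (v2) at (2.4,0) {$v_2$};
\node[v] (v1) at (4.8,0) {$v_1$};
\node[v] (v0) at (7.2,0) {$v_0$};
\node[v] (t) at (3.6,-2) {$t$};
\node at (-0.8,0) {$s=$};
\draw[->,very thick] (v3)--node[above]{$a_3$}(v2);
\draw[->,very thick] (v2)--node[above]{$a_2$}(v1);
\draw[->,dashed] (v1)--node[above]{$a_1$}(v0);
\draw[->,dashed] (v3)--node[below left]{$b_3$}(t);
\draw[->,dashed] (v2)--node[left]{$b_2$}(t);
\draw[->,very thick] (v1)--node[right]{$b_1$}(t);
\draw[->,dashed] (v0)--node[below right]{$b_0$}(t);
\end{tikzpicture}
\caption{The fan for $k=3$ while the letter $1$ is in force. Dashed arcs are closed.}\label{fig:fan}
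\end{figure}

The capacities are given by a \emph{schedule}, which is an infinite word $\omega_0\omega_1\dots$ over the alphabet
$\{0,\dots,k\}$, and a \emph{leak rate} $\kappa\colon[0,\infty)\to(0,1)$ that is constant on each interval $[i,i+1)$ with
integer $i$. During $[i,i+1)$ the letter $\omega_i$ is in force. The arcs of $P_{\omega_i}$ are then \emph{open} and have
capacity $K=1+\eps$. All other arcs are \emph{closed} and have capacity $\kappa(\theta)$. We write
$M(\alpha,\beta):=\int_\alpha^\beta\kappa(\xi)\diff\xi$.

In our schedules every letter occurs infinitely often, so every capacity has infinite integral. The open path crosses
every cut. The fan is therefore $(\eps,\inf\kappa)$-admissible, and it has a Nash flow over time because its data are
right-constant. We first check that its capacity really suffices.

\begin{lemma}\label{lem:planner}
For every schedule, the fan has a feasible flow over time with $B(\theta)\le(2k+1)K$ for all $\theta$.
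\end{lemma}
\begin{proof}
Send the flow arriving at $v_j$ into $a_j$ if the current letter is smaller than $j$, and into $b_j$ otherwise. Applying
the queue dynamics to the arcs in topological order defines a feasible flow. The arrival rate at $v_j$ is at most $K$,
and it is at most $\kappa(\theta)$ while the letter is larger than $j$. Hence $f_e^+\le\nu_e$ almost everywhere on every
arc. When the queue of $e$ is empty, the arc holds only the flow that entered during the last time unit, which is at most
$K$. While the queue is positive we have $f_e^-=\nu_e\ge f_e^+$, so the volume on $e$ does not grow. Thus each of the
$2k+1$ arcs always holds at most $K$ units. \qed
\end{proof}

\subsubsection{No overtaking.}
Now fix any Nash flow over time in the fan. Let $I_j(\theta)$ be the amount of flow that has reached $v_j$ by time
$\theta$, and let $A_j(\theta)$ be the part of it that has arrived at $t$:
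\[I_k(\theta)=\theta,\qquad I_j(\theta)=F^-_{a_{j+1}}(\theta)\ \ (j<k),\qquad
A_j(\theta)=\sum_{i=0}^jF^-_{b_i}(\theta).\]
Then $A_j\le I_j$ and $B(\theta)=\theta-A_k(\theta)$. Exactly one arc into $t$ is open at any time, so for
$\alpha\le\beta$ we have
\begin{equation}\label{eq:rates}
I_j(\beta)-I_j(\alpha)\le K(\beta-\alpha),\qquad A_j(\beta)-A_j(\alpha)\le K(\beta-\alpha)+jM(\alpha,\beta).
\end{equation}
Our lower bounds on the backlog use the equilibrium condition only through the next lemma.

\begin{lemma}\label{lem:overtaking}
Let $1\le j\le k$ and $\alpha,\beta\ge0$. If $A_j(\beta)>I_j(\alpha)$, then $A_{j-1}(\beta)\ge I_{j-1}(\alpha)$.
\end{lemma}
\begin{proof}
Lemma~\ref{lem:PS}(iii) gives $A_i(\ell_t(\phi))=I_i(\ell_{v_i}(\phi))$ for all $i$ and $\phi$. In particular
$A_k(\ell_t(0))=0$. Since $A_k(\beta)\ge A_j(\beta)>0$, we have $\beta>\ell_t(0)$. As $\ell_t$ is continuous and
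unbounded, $\beta=\ell_t(\phi)$ for some $\phi$. Now $I_j(\ell_{v_j}(\phi))>I_j(\alpha)$ implies
$\ell_{v_j}(\phi)>\alpha$. The only arc into $v_{j-1}$ comes from $v_j$, so also $\ell_{v_{j-1}}(\phi)>\alpha$. Hence
$A_{j-1}(\beta)=I_{j-1}(\ell_{v_{j-1}}(\phi))\ge I_{j-1}(\alpha)$. \qed
\end{proof}

\subsubsection{The schedule.}
The idea is as follows. Suppose that some schedule for the part of the fan behind $v_{j-1}$ wastes capacity, provided
that this part starts empty. Before running it, we keep $P_j$ open for a long time. If the part behind $v_{j-1}$ is empty
afterwards, the waste occurs as planned. Otherwise some particle has been stuck there all along. No later particle can
then have reached $t$, and the long period itself was wasted.

To balance the two cases we use the numbers
\[L_j(m):=\binom{m+j-1}{j}\qquad(j\ge0,\ m\ge1),\]
together with $L_j(0):=0$ for $j\ge1$. They satisfy $L_0(m)=1$ and
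\begin{equation}\label{eq:pascal}
L_j(m)=L_j(m-1)+L_{j-1}(m)\qquad(j,m\ge1).
\end{equation}
For $m\ge1$ let $W_0(m)$ be the word consisting of the single letter $0$. For $j\ge1$ define the \emph{round} $X_j(m)$
and the word $W_j(m)$ by
\[X_j(m):=\underbrace{j\,j\cdots j}_{L_j(m)\text{ times}}\,W_{j-1}(m),\qquad W_j(m):=X_j(1)\,X_j(2)\cdots X_j(m),\]
and let $W_j(0)$ be empty. For example, $W_1(3)=10\;110\;1110$ and $W_2(2)=210\;22210110$. By~\eqref{eq:pascal} and
induction, the lengths are
\begin{equation}\label{eq:length}
\begin{aligned}
|W_j(m)|&=jL_{j+1}(m)+L_j(m),\\
|X_j(m)|&=jL_j(m)+L_{j-1}(m)=(m+j)L_{j-1}(m).
\end{aligned}
\end{equation}
We say that a word \emph{runs on} $[\alpha,\beta]$ if it equals $\omega_\alpha\cdots\omega_{\beta-1}$. The next lemma says
that $W_j(m)$ wastes $L_j(m)$ units of time, up to leakage, whatever happened before.

\begin{lemma}\label{lem:words}
Let $0\le j\le k$ and $m\ge1$.
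\begin{enumerate}
\item If $W_j(m)$ runs on $[\alpha,\beta]$, then
\[A_j(\beta)-I_j(\alpha)\le K\bigl(\beta-\alpha-L_j(m)\bigr)+(j+1)M(\alpha,\beta).\]
\item If $j\ge1$ and $X_j(m)$ runs on $[\alpha_1,\beta]$, then, with $\alpha_2:=\alpha_1+L_j(m)$, at least one of the
following holds:
\begin{align}
A_j(\alpha_2)&\le I_j(\alpha_1),\label{eq:stuck}\\
A_j(\beta)-A_j(\alpha_1)&\le K\bigl(\beta-\alpha_1-L_{j-1}(m)\bigr)+(j+1)M(\alpha_1,\beta).\label{eq:empty}
\end{align}
\end{enumerate}
\end{lemma}
\begin{proof}
We use induction on $j$. For $j=0$ we have $\beta=\alpha+1$. The transit time of $b_0$ is $1$, so
$A_0(\alpha+1)\le F^+_{b_0}(\alpha)=I_0(\alpha)$, which gives (i).

Let $j\ge1$. To prove (ii), suppose that~\eqref{eq:stuck} fails. The arc $a_j$ is closed during $[\alpha_1,\alpha_2)$, so
Lemma~\ref{lem:overtaking} yields
\[A_{j-1}(\alpha_2)\ge I_{j-1}(\alpha_1)\ge I_{j-1}(\alpha_2)-M(\alpha_1,\alpha_2).\]
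The word $W_{j-1}(m)$ runs on $[\alpha_2,\beta]$. By (i) for $j-1$,
\[A_{j-1}(\beta)-A_{j-1}(\alpha_2)\le K\bigl(\beta-\alpha_2-L_{j-1}(m)\bigr)+jM(\alpha_2,\beta)+M(\alpha_1,\alpha_2).\]
The arc $b_j$ is closed during $[\alpha_2,\beta)$, so $F^-_{b_j}(\beta)-F^-_{b_j}(\alpha_2)\le M(\alpha_2,\beta)$.
Finally, \eqref{eq:rates} gives $A_j(\alpha_2)-A_j(\alpha_1)\le K(\alpha_2-\alpha_1)+jM(\alpha_1,\alpha_2)$. The sum of
these three inequalities is~\eqref{eq:empty}.

We prove (i) by induction on $m$, starting at $m=0$, where it reads $A_j(\alpha)\le I_j(\alpha)$. For $m\ge1$ let
$W_j(m-1)$ run on $[\alpha,\alpha_1]$ and $X_j(m)$ on $[\alpha_1,\beta]$. If~\eqref{eq:empty} holds, we add it to (i) for
$m-1$ and use~\eqref{eq:pascal}. If~\eqref{eq:stuck} holds, then~\eqref{eq:rates} gives
\begin{align*}
A_j(\beta)&\le I_j(\alpha_1)+K(\beta-\alpha_2)+jM(\alpha_2,\beta)\\
&\le I_j(\alpha)+K(\alpha_1-\alpha)+K(\beta-\alpha_2)+jM(\alpha_2,\beta).
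\end{align*}
Since $\alpha_2-\alpha_1=L_j(m)$, this implies (i) as well. \qed
\end{proof}

Running longer and longer rounds gives the main result.

\begin{theorem}\label{thm:unbounded}
For every $k\ge1$ there is a $(0,0)$-admissible series-parallel network on $k+2$ nodes, with unit transit times and with
capacities in $(0,1]$ that change only at integer times, in which Nash flows over time exist and each of them satisfies
\[B(\theta)\ge(C_k-o(1))\,\theta^{k/(k+1)}\qquad\text{and}\qquad D(\phi)\ge(C_k-o(1))\,\phi^{k/(k+1)}\]
as $\theta,\phi\to\infty$. The same network has a feasible flow with backlog at most $2k+1$.
\end{theorem}
\begin{proof}
Take the fan with $K=1$, schedule $X_k(1)X_k(2)\cdots$ and $\kappa(\theta)=2^{-\lfloor\theta\rfloor-1}$. Then
$M(0,\infty)=1$. Put $N_m:=|W_k(m)|$. The word $W_k(m)$ runs on $[0,N_m]$, so Lemma~\ref{lem:words}(i) gives
$A_k(N_m)\le N_m-L_k(m)+k+1$. With~\eqref{eq:rates} we obtain
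\[B(\theta)\ge L_k(m)-2k-1\qquad\text{for all }\theta\ge N_m.\]
Choose $m$ with $N_m\le\theta<N_{m+1}$. As $\theta\to\infty$, we have $L_k(m)\sim m^k/k!$ and, by~\eqref{eq:length},
$\theta\sim k\,m^{k+1}/(k+1)!$. Therefore
\[\frac{L_k(m)^{k+1}}{\theta^k}\longrightarrow\frac{(1+1/k)^k}{k!}=C_k^{k+1}.\]
This proves the bound on $B$. The bound on $D$ follows from Lemma~\ref{lem:backlog} and $\ell_t(\phi)\ge\phi$. The last
statement is Lemma~\ref{lem:planner}. \qed
\end{proof}

At most one unit of flow is in transit on each arc, so all but $2k+1$ units of this backlog are waiting in queues. If
there is spare capacity or a constant leak rate, we repeat a single round instead.

\begin{theorem}\label{thm:periodic}
Let $k\ge1$, $\eps\ge0$ and $\mu>0$ be such that $\eta:=\eps+(k+1)\mu<1/(k+1)$, and put $m:=\lceil1/\eta\rceil-k-1$. There
is an $(\eps,\mu)$-admissible fan on $k+2$ nodes, with periodic capacities in $\{\mu,1+\eps\}$, in which every Nash flow
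over time satisfies
\[\liminf_{\phi\to\infty}D(\phi)\ge L_k(m)-2L_{k-1}(m).\]
As $\eta\to0$, the right-hand side is $(1-o(1))\,\eta^{-k}/k!$.
\end{theorem}
\begin{proof}
We have $m\ge1$ and $(m+k)\eta<1$. Let $\kappa\equiv\mu$ and repeat the round $X_k(m)$ forever. By~\eqref{eq:length}, its
length $p$ satisfies $\eta p<L_{k-1}(m)$. By~\eqref{eq:rates} the backlog decreases at rate at most $\eps+k\mu\le\eta$.
It therefore drops by less than $L_{k-1}(m)$ between any two times of the same round.

Apply Lemma~\ref{lem:words}(ii) to a round $[\alpha_1,\beta]$. If~\eqref{eq:stuck} holds, then
$B(\alpha_2)\ge\alpha_2-\alpha_1=L_k(m)$, and so $B(\beta)\ge L_k(m)-L_{k-1}(m)$. If~\eqref{eq:empty} holds, then
\[B(\beta)-B(\alpha_1)\ge p-K\bigl(p-L_{k-1}(m)\bigr)-(k+1)\mu p=KL_{k-1}(m)-\eta p,\]
which is a positive number independent of the round. Hence, from some round on, every round ends with a backlog of at
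least $L_k(m)-L_{k-1}(m)$. At all later times the backlog is at least $L_k(m)-2L_{k-1}(m)$, and
Lemma~\ref{lem:backlog} transfers this bound to $D$. The last statement follows from $m\sim1/\eta$. \qed
\end{proof}

\subsubsection{Example.}
Take the fan with six nodes and nine arcs, one percent of spare capacity, and $\mu=10^{-5}$. Then $k=4$, $\eta=0.01005$
and $m=95$. In every Nash flow over time, the backlog and the travel time are eventually at least
$\binom{98}{4}-2\binom{97}{3}=3\,317\,400$. The flow of Lemma~\ref{lem:planner} keeps the backlog below~$10$.

\section{Matching Upper Bounds}\label{sec:upper}

In this section we fix a Nash flow over time in an arbitrary $(\eps,\mu)$-admissible network on $k+2$ nodes. The graph
may have cycles, and the speed limits may vary. We begin with three properties of a single arc. Their proof is in the
appendix.

\begin{lemma}\label{lem:arcs}
Let $e=uw$ be an arc and $0\le\phi<\chi$.
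\begin{enumerate}
\item If $\ell_w>\ell_u+1$ on $(\phi,\chi)$, then $x_e(\chi)-x_e(\phi)=\int_{\ell_w(\phi)}^{\ell_w(\chi)}\nu_e(\xi)\diff\xi$.
\item If $\ell_w<\ell_u$ on $(\phi,\chi)$, then $x_e(\chi)=x_e(\phi)$.
\item If $\ell_u(\phi)+1\le\ell_t(\phi)$, then $\ell_w(\phi)\le\ell_t(\phi)$.
\end{enumerate}
\end{lemma}

\subsubsection{Gaps.}
The \emph{lead} of a node $v$ is $d_v(\phi):=\max\{0,\ell_t(\phi)-\ell_v(\phi)\}$. Sorting the leads of all nodes gives
continuous functions
\[0=g_0(\phi)\le g_1(\phi)\le\dots\le g_{k+1}(\phi)=d_s(\phi)=D(\phi).\]
The function $\ell_t-g_j$ is an order statistic of the non-decreasing functions $\min\{\ell_v,\ell_t\}$, so it is
non-decreasing. In other words,
\begin{equation}\label{eq:slow}
g_j(\chi)-g_j(\phi)\le\ell_t(\chi)-\ell_t(\phi)\qquad\text{for }\phi\le\chi.
\end{equation}
For $0\le j\le k$ we call gap $j$ \emph{wide} at $\phi$ if $g_{j+1}(\phi)-g_j(\phi)>1$, and \emph{narrow} otherwise. The
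particles at which it is narrow form a closed set. For $\eta\ge0$ let
\[\Lambda_\eta(\phi):=(1-\eta)\,\ell_t(\phi)-\phi/K.\]
An increase of $\Lambda_0$ measures the time lost in comparison with delivering flow at rate $K$. In $\Lambda_\eta$ a
loss of $\eta$ per unit of time is forgiven. Since $\ell_t$ is non-decreasing, $\Lambda_\eta$ never increases by more
than $\Lambda_0$ does. A wide gap yields a saturated cut, which limits the loss.

\begin{lemma}\label{lem:cut}
If $\phi\le\chi$ and gap $j$ is wide on $(\phi,\chi)$, then
\[\Lambda_0(\chi)-\Lambda_0(\phi)\le g_j(\chi)-\frac{\mu}{K}\,g_j(\phi).\]
\end{lemma}
\begin{proof}
For $\phi=\chi$ this holds because $\mu\le K$, so let $\phi<\chi$. On $(\phi,\chi)$ the set $U=\{v\mid d_v\le g_j\}$ has
exactly $j+1$ elements. By continuity it is locally constant, and hence constant. It contains $t$ but not $s$. For
$u\notin U$ and $w\in U$ we have
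\[\ell_u+1<\ell_t-g_j\le\min\{\ell_w,\ell_t\}\qquad\text{on }(\phi,\chi),\]
and the corresponding weak inequalities hold at $\phi$ and $\chi$. The net flow of $x(\chi)-x(\phi)$ into $U$ is
$\chi-\phi$. By Lemma~\ref{lem:arcs}(ii), the arcs leaving $U$ contribute nothing. Lemma~\ref{lem:arcs}(i) then gives
\begin{equation}\label{eq:cut}
\chi-\phi=\sum_{e=uw\in\delta^-(U)}\ \int_{\ell_w(\phi)}^{\ell_w(\chi)}\nu_e(\xi)\diff\xi.
\end{equation}
Put $\alpha:=\ell_t(\phi)$ and $\beta:=\ell_t(\chi)-g_j(\chi)$. Every upper limit in~\eqref{eq:cut} is at least $\beta$.
Every lower limit is at most $\alpha$, by Lemma~\ref{lem:arcs}(iii).

Let $w^*\in U$ minimize $\ell_w(\phi)$, so that $\ell_{w^*}(\phi)=\alpha-g_j(\phi)$. Let $e^*$ be an arc into $w^*$ that
is active for $\phi$. Its tail is reached strictly earlier than $w^*$, so $e^*\in\delta^-(U)$. We claim that
\begin{equation}\label{eq:cut2}
\chi-\phi\ge K(\beta-\alpha)+\mu\,g_j(\phi).
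\end{equation}
If $\beta\ge\alpha$, the interval $[\alpha,\beta]$ contributes at least $K(\beta-\alpha)$ to~\eqref{eq:cut}, and $e^*$
contributes at least $\mu g_j(\phi)$ before time $\alpha$. If $\beta<\alpha$, then $e^*$ alone contributes at least
$\mu(\beta-\alpha+g_j(\phi))$, which suffices because $\mu\le K$. Dividing~\eqref{eq:cut2} by $K$ and rearranging proves
the lemma. \qed
\end{proof}

\subsubsection{Barriers.}
The wide gap may change its position again and again, and each change may cause a new loss. The following notion
controls the sum of these losses.

\begin{definition}
Let $0\le j\le k$ and $\eta\ge0$. A pair $(H,R)$ with $H\ge1$ and $R\ge0$ is a \emph{$(j,\eta)$-barrier} if
$\Lambda_\eta(\chi)-\Lambda_\eta(\phi)\le R$ whenever $\phi\le\chi$ and $g_{j+1}>H$ on $(\phi,\chi)$.
\end{definition}

A barrier remains one if $H$ or $R$ is increased. Since $g_0=0$, Lemma~\ref{lem:cut} shows that $(1,0)$ is a
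$(0,\eta)$-barrier for every $\eta\ge0$. There are two ways to pass from $j-1$ to $j$. Both use that $g_j$ is large when
$g_{j+1}$ is large and gap $j$ is narrow. In the first, $g_j$ must then have been large for a long time. In the second, a
large $g_j$ guarantees a stock of flow that pays for the next loss.

\begin{lemma}\label{lem:step}
Let $1\le j\le k$ and let $(H,R)$ be a $(j-1,\eta)$-barrier. In each of the following cases $(H^*,R^*)$ is a
$(j,\eta)$-barrier.
\begin{enumerate}
\item $(H',R')$ is a $(j-1,\eta')$-barrier with $0\le\eta'<\eta$, and
\[R^*=H+R+R',\qquad H^*=1+H'+\frac{R^*}{\eta-\eta'}.\]
\item $K=1$, $\eta=0$, $\mu>0$, and $R^*=H+R$, $H^*=1+R^*/\mu$.
\end{enumerate}
\end{lemma}
\begin{proof}
We first show that, for all $\phi\le\chi$,
\begin{equation}\label{eq:wide}
\Lambda_\eta(\chi)-\Lambda_\eta(\phi)\le H+R\qquad\text{if gap $j$ is wide on }(\phi,\chi).
\end{equation}
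If $g_j>H$ on $[\phi,\chi]$, the barrier $(H,R)$ gives this directly. Otherwise split the interval at the last particle
with $g_j\le H$. The increase is at most $H$ on the first part by Lemma~\ref{lem:cut}, and at most $R$ on the second part.

Now suppose that $g_{j+1}>H^*$ on $(\phi,\chi)$ but $\Lambda_\eta(\chi)-\Lambda_\eta(\phi)>R^*$. After replacing $\chi$ by
the first maximizer of $\Lambda_\eta$ on $[\phi,\chi]$, we may also assume
\begin{equation}\label{eq:first}
\Lambda_\eta(\psi)<\Lambda_\eta(\chi)\qquad\text{for all }\psi\in[\phi,\chi).
\end{equation}
We have $\phi<\chi$, so $g_{j+1}\ge H^*$ on $[\phi,\chi]$ by continuity.

\emph{Case (i).} Put $\Delta:=R^*/(\eta-\eta')>0$. By~\eqref{eq:wide}, gap $j$ is narrow somewhere in $[\phi,\chi]$. Let
$\psi$ be the last such particle. Then $g_j(\psi)\ge H^*-1=H'+\Delta$, and~\eqref{eq:wide} gives
$\Lambda_\eta(\chi)-\Lambda_\eta(\psi)\le H+R$.

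Let $\psi'$ be the last particle in $[\phi,\psi]$ with $\ell_t(\psi')\le\ell_t(\psi)-\Delta$, or let $\psi'=\phi$ if there
is none. By~\eqref{eq:slow} we have $g_j>H'$ on $(\psi',\psi)$. The barrier $(H',R')$ yields
$\Lambda_{\eta'}(\psi)-\Lambda_{\eta'}(\psi')\le R'$. As $\Lambda_\eta=\Lambda_{\eta'}-(\eta-\eta')\ell_t$, we obtain
\[\Lambda_\eta(\chi)-\Lambda_\eta(\psi')\le R^*-(\eta-\eta')\bigl(\ell_t(\psi)-\ell_t(\psi')\bigr).\]
If $\psi'=\phi$, this contradicts our assumption. Otherwise $\ell_t(\psi)-\ell_t(\psi')\ge\Delta$. Then $\psi'<\chi$ and
the right-hand side is at most $0$, contradicting~\eqref{eq:first}.

\emph{Case (ii).} As the increase on $[\phi,\chi]$ exceeds $R$, there is a last particle $\chi'\in[\phi,\chi]$ with
$g_j(\chi')\le H$. It satisfies $\Lambda_0(\chi)-\Lambda_0(\chi')\le R$. The increase on $[\phi,\chi']$ therefore exceeds
$H$, so by Lemma~\ref{lem:cut} there is a last particle $\psi\in[\phi,\chi']$ at which gap $j$ is narrow. We have
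$g_j(\psi)\ge H^*-1=R^*/\mu>H$, and hence $\psi<\chi'$. Lemma~\ref{lem:cut} on $[\psi,\chi']$ now gives
\[\Lambda_0(\chi)-\Lambda_0(\psi)\le R+H-\mu\,g_j(\psi)\le0,\]
again contradicting~\eqref{eq:first}. \qed
\end{proof}

\begin{lemma}\label{lem:barriers}
For $0\le j\le k$ there are functions $H_j,R_j$ on $(0,1)$, independent of the network and the flow, such that
$(H_j(\eta),R_j(\eta))$ is a $(j,\eta)$-barrier and, as $\eta\to0$,
\[H_j(\eta)=(1+o(1))\,\frac{\eta^{-j}}{j!},\qquad R_j(\eta)=O(\eta^{1-j}).\]
\end{lemma}
\begin{proof}
Start with $H_0=1$ and $R_0=0$. For $j\ge1$ apply Lemma~\ref{lem:step}(i) with $\eta'=\eta^{1+1/j}$, which gives
\[R_j(\eta):=H_{j-1}(\eta)+R_{j-1}(\eta)+R_{j-1}(\eta'),\qquad
H_j(\eta):=1+H_{j-1}(\eta')+\frac{R_j(\eta)}{\eta-\eta'}.\]
By induction, $R_{j-1}(\eta)=O(\eta^{2-j})$ and $R_{j-1}(\eta')=O(\eta^{1-j+2/j})$. Hence
$R_j(\eta)\sim\eta^{1-j}/(j-1)!$. Moreover, $H_{j-1}(\eta')=O(\eta^{-j+1/j})$ and $\eta-\eta'\sim\eta$. Hence
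$H_j(\eta)\sim\eta^{-j}/j!$. \qed
\end{proof}

Since $g_{k+1}=D$, barriers for $j=k$ bound the travel time.

\begin{theorem}\label{thm:upper}
Every Nash flow over time in an $(\eps,\mu)$-admissible network on $k+2$ nodes satisfies the following.
\begin{enumerate}
\item If $\eps>0$, then $D$ is bounded by a number that depends only on $k$ and $\eps$ and equals
$(1+o(1))\,\eps^{-k}/k!$ as $\eps\to0$.
\item If $\mu>0$, then $D(\phi)\le\sum_{i=0}^k(1+1/\mu)^i\le2(1+1/\mu)^k$ for all $\phi$.
\item In all cases, $D(\phi)\le(C_k+o(1))\,\phi^{k/(k+1)}$ as $\phi\to\infty$.
\end{enumerate}
\end{theorem}
\begin{proof}
For $\eta=\eps/(1+\eps)$ we have $\Lambda_\eta=D/K$. Let $(H,R)$ be a $(k,\eta)$-barrier for this $\eta$ with $H\ge k+1$.
For any particle $\chi$, Lemma~\ref{lem:backlog} shows that there is a last $\phi\in[0,\chi]$ with $D(\phi)\le H$.
Applying the barrier to $[\phi,\chi]$ gives
\begin{equation}\label{eq:final}
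D(\chi)\le H+KR.
\end{equation}

(i) Use~\eqref{eq:final} with $H=\max\{H_k(\eta),k+1\}$ and $R=R_k(\eta)$ from Lemma~\ref{lem:barriers}.

(ii) The network is also $(0,\mu)$-admissible, so we may take $K=1$ and $\eta=0$. Put $S_j:=\sum_{i<j}(1+1/\mu)^i$, so
that $S_0=0$ and $S_{j+1}=S_j+(1+S_j/\mu)$. By Lemma~\ref{lem:step}(ii) and induction, $(1+S_j/\mu,\,S_j)$ is a
$(j,0)$-barrier for $0\le j\le k$. Since $1+S_k/\mu\ge k+1$, inequality~\eqref{eq:final} gives $D\le S_{k+1}$.

(iii) Take $K=1$ again. We apply Lemma~\ref{lem:barriers} with $\eta$ close to $(k!\,h)^{-1/k}$ while the travel time is
close to $h$, and we sum over the levels $h$. The calculation is in the appendix. \qed
\end{proof}

Let $D^*_k(\eps,\mu)$ be the supremum of $D(\phi)$ over all particles of all Nash flows over time in
$(\eps,\mu)$-admissible networks on $k+2$ nodes. Combining the lower and upper bounds gives the following picture.

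\begin{corollary}\label{cor:summary}
Fix $k\ge1$.
\begin{enumerate}
\item $D^*_k(\eps,\mu)$ is finite if and only if $\eps+\mu>0$.
\item $D^*_k(\eps,0)=(1+o(1))\,\eps^{-k}/k!$ as $\eps\searrow0$.
\item $D^*_k(\eps,\mu)=\Theta((\eps+\mu)^{-k})$ as $\eps+\mu\searrow0$.
\item The largest value of $\limsup_{\phi\to\infty}D(\phi)/\phi^{k/(k+1)}$ over all Nash flows over time in
$(0,0)$-admissible networks on $k+2$ nodes is $C_k$.
\end{enumerate}
\end{corollary}
\begin{proof}
Statements (i) and (iv) follow from Theorems~\ref{thm:unbounded} and~\ref{thm:upper}. For (ii), combine
Theorem~\ref{thm:upper}(i) with Theorem~\ref{thm:periodic} for the leak rate $\eps^2$. The upper bound in (iii) is
Theorem~\ref{thm:upper}(i) if $\eps\ge\mu$, and Theorem~\ref{thm:upper}(ii) otherwise. The lower bound follows from (ii)
if $\mu=0$. If $\mu>0$, it follows from Theorem~\ref{thm:periodic}, where $\eta\le(k+1)(\eps+\mu)$. \qed
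\end{proof}

\section{Conclusion and Open Problems}\label{sec:conclusion}

Having enough capacity at every moment does not keep equilibrium queues bounded in a time-varying network. For a single
commodity with constant inflow and bounded transit times, we determined the fastest possible growth and the worst travel
time under a small capacity reserve, both with their leading constants. Under the same assumptions, a fixed reserve or a
fixed positive lower bound on the capacities restores boundedness. In particular, changing only the speed limits cannot
cause unbounded growth as long as the transit times stay bounded.

Several questions remain. For $\eps=0$ and $\mu\to0$ our bounds agree in the exponent, but their leading constants are
$1$ and $1/(k!\,(k+1)^k)$, and we do not know the true value. We also do not know whether a Nash flow over time in a
periodic admissible network with $\eps>0$ must approach a periodic pattern, which would be the analogue of the steady
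states of~\cite{CCO}. Finally, our construction relies on the absence of overtaking. Instantaneous dynamic
equilibria~\cite{GHS} do not have this property, and it would be interesting to know whether their queues stay bounded in
$(0,0)$-admissible networks.

\begin{thebibliography}{99}
\bibitem{AKK} Anshelevich, E., Kempe, D., Kleinberg, J.: Stability of load balancing algorithms in dynamic adversarial
systems. SIAM J. Comput. \textbf{37}, 1656--1673 (2008)
\bibitem{ABBS} Awerbuch, B., Berenbrink, P., Brinkmann, A., Scheideler, C.: Simple routing strategies for adversarial
systems. In: Proc. 42nd FOCS (2001)
\bibitem{BS} Bentley, J.L., Saxe, J.B.: Decomposable searching problems I: Static-to-dynamic transformation.
J. Algorithms \textbf{1}, 301--358 (1980)
\bibitem{BFW} Bl\"asius, T., Feilhauer, A., Westenfelder, J.: Dynamic flows with time-dependent capacities.
arXiv:2302.07657 (2023)
\bibitem{BKRSW} Borodin, A., Kleinberg, J., Raghavan, P., Sudan, M., Williamson, D.P.: Adversarial queuing theory.
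J. ACM \textbf{48}, 13--38 (2001)
\bibitem{CCL} Cominetti, R., Correa, J., Larr\'e, O.: Dynamic equilibria in fluid queueing networks. Oper. Res.
\textbf{63}, 21--34 (2015)
\bibitem{CCO} Cominetti, R., Correa, J., Olver, N.: Long-term behavior of dynamic equilibria in fluid queuing networks.
Oper. Res. \textbf{70}, 516--526 (2022)
\bibitem{FF} Ford, L.R., Fulkerson, D.R.: Constructing maximal dynamic flows from static flows. Oper. Res. \textbf{6},
419--433 (1958)
\bibitem{GHS} Graf, L., Harks, T., Sering, L.: Dynamic flows with adaptive route choice. Math. Program. \textbf{183},
309--335 (2020)
\bibitem{GRV} Graf, L., Ritter, L., Vargas Koch, L.: Long-term behavior of Nash flows over time with tolls.
arXiv:2611.36526 (2026)
\bibitem{KS} Koch, R., Skutella, M.: Nash equilibria and the price of anarchy for flows over time. Theory Comput. Syst.
\textbf{49}, 71--97 (2011)
\bibitem{KMS} Koukopoulos, D., Mavronicolas, M., Spirakis, P.: FIFO is unstable at arbitrarily low rates. ECCC Report
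TR03-016 (2003)
\bibitem{MLS} Macko, M., Larson, K., Steskal, L.: Braess's paradox for flows over time. Theory Comput. Syst.
\textbf{53}, 86--106 (2013)
\bibitem{OSV} Olver, N., Sering, L., Vargas Koch, L.: Continuity, uniqueness, and long-term behavior of Nash flows over
time. Oper. Res. \textbf{74}, 1748--1769 (2026)
\bibitem{PS} Pham, H.M., Sering, L.: Dynamic equilibria in time-varying networks. In: Proc. 13th SAGT (2020). Full
version: arXiv:2007.01525
\bibitem{Vickrey} Vickrey, W.S.: Congestion theory and transport investment. Amer. Econ. Rev. \textbf{59}, 251--260
(1969)
\end{thebibliography}

\section{Appendix: Technical Proofs}

\begin{proof}[of Lemma~\ref{lem:arcs}]
(i) Let $\ell_w(\phi)<\xi<\ell_w(\chi)$, and let $\psi_0$ be the last particle with $\ell_w(\psi_0)=\xi$. Then
$\psi_0\in(\phi,\chi)$. For $\psi$ slightly larger than $\psi_0$, continuity gives
\[\ell_u(\psi)+1<\xi<\ell_w(\psi)\le T_e(\ell_u(\psi)).\]
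Since $\tau_e\le1$, Lemma~\ref{lem:PS}(i) shows that $z_e(\xi)>0$. Hence $f_e^-=\nu_e$ almost everywhere on
$(\ell_w(\phi),\ell_w(\chi))$, and the claim follows from $x_e=F_e^-\circ\ell_w$.

(ii) Let $\psi\in(\phi,\chi)$. If $\psi_1<\psi_2$ are close enough to $\psi$, then $\ell_w(\psi_2)\le\ell_u(\psi_1)$, and
so
\[x_e(\psi_2)=F_e^-(\ell_w(\psi_2))\le F_e^+(\ell_w(\psi_2))\le F_e^+(\ell_u(\psi_1))=x_e(\psi_1).\]
The non-decreasing function $x_e$ is thus locally constant on $(\phi,\chi)$. Being continuous, it is constant on
$[\phi,\chi]$.

(iii) Put $\alpha:=\ell_t(\phi)$ and $\alpha_v:=\min\{\alpha,\ell_v(\phi)\}$ for $v\in V$. Consider the cumulative net
outflow of each node $v$ at time $\alpha_v$. By~\eqref{eq:conservation} it is $\phi$ for $v=s$ and $0$ for
$v\notin\{s,t\}$. By Lemma~\ref{lem:PS}(iii) it is $-\phi$ for $v=t$. Summing over all nodes gives
\[\sum_{e'=vv'\in E}\bigl(F_{e'}^+(\alpha_v)-F_{e'}^-(\alpha_{v'})\bigr)=0.\]
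Each term equals $\min\{F_{e'}^+(\alpha),x_{e'}(\phi)\}-\min\{F_{e'}^-(\alpha),x_{e'}(\phi)\}$, which is non-negative. So
all terms vanish.

Suppose that $\ell_u(\phi)+1\le\alpha<\ell_w(\phi)$. The term of $e$ is then
$x_e(\phi)-F_e^-(\alpha)=F_e^-(\ell_w(\phi))-F_e^-(\alpha)$. By Lemma~\ref{lem:PS}(i), the queue of $e$ is positive on
$[\alpha,\ell_w(\phi))$. As $\nu_e>0$, the term is positive, which is a contradiction. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:upper}(iii)]
We regard the network as $(0,0)$-admissible, so that $K=1$ and $\Lambda_\eta=D-\eta\,\ell_t$. Fix $\rho\in(0,1)$ and put
$\eta(h):=(1+\rho)(k!\,h)^{-1/k}$. As $h\to\infty$, Lemma~\ref{lem:barriers} gives
\[H_k(\eta(h))\sim(1+\rho)^{-k}h\qquad\text{and}\qquad R_k(\eta(h))=O(h^{1-1/k}).\]
Hence there is an $h_0\ge k+1$, depending only on $k$ and $\rho$, such that $(h,\rho^2h)$ is a $(k,\eta(h))$-barrier for
all $h\ge h_0$. Let $h_i:=(1+\rho)^ih_0$.

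Consider a particle $\chi$ with $D(\chi)\ge h_0$, and choose $q$ with $h_q\le D(\chi)<h_{q+1}$. For $0\le i\le q$ let
$\phi_i$ be the last particle in $[0,\chi]$ with $D(\phi_i)\le h_i$. It exists because $D(0)\le k+1$, and continuity
gives $D(\phi_i)=h_i$. For $i<q$ we have $\phi_i<\phi_{i+1}$ and $D>h_i$ on $(\phi_i,\phi_{i+1})$. The barrier for $h_i$
therefore yields
\[\rho h_i=D(\phi_{i+1})-D(\phi_i)\le\eta(h_i)\bigl(\ell_t(\phi_{i+1})-\ell_t(\phi_i)\bigr)+\rho^2h_i.\]
Rearranging, we obtain
\[\ell_t(\phi_{i+1})-\ell_t(\phi_i)\ge\frac{1-\rho}{1+\rho}\,\rho h_i\,(k!\,h_i)^{1/k}
\ge\frac{1-\rho}{(1+\rho)^2}\int_{h_i}^{h_{i+1}}(k!\,h)^{1/k}\diff h.\]
By~\eqref{eq:C}, the integrand has the antiderivative $(h/C_k)^{1+1/k}$. We sum over $i<q$ and use
$h_q>D(\chi)/(1+\rho)$ to get
\[\ell_t(\chi)\ge\frac{1-\rho}{(1+\rho)^2}\left[\left(\frac{D(\chi)}{(1+\rho)C_k}\right)^{1+1/k}
-\left(\frac{h_0}{C_k}\right)^{1+1/k}\right].\]
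This inequality also holds if $D(\chi)<h_0$, since its right-hand side is then negative. As $\rho$ was arbitrary and
$\ell_t(\chi)\ge\chi$, it follows that
\[D(\chi)\le(C_k+o(1))\,\ell_t(\chi)^{k/(k+1)}\qquad(\chi\to\infty).\]
In particular $D(\chi)=o(\ell_t(\chi))$. Hence $\ell_t(\chi)=\chi+D(\chi)=(1+o(1))\chi$, and the claim follows. \qed
\end{proof}

\end{document}
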